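\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Div}{\mathsf{D}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Multi-User Privacy in the Gray-Wyner System:\\
Differential Privacy and Non-Vanishing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tandon, Sankar and Poor found the rate-equivocation region of the lossless
$K$-user Gray-Wyner system with vanishing error. For finite memoryless sources,
their theorem is strengthened in three ways. First, a single-letter region is
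obtained when coalitions of decoders are also subject to per-record
differential privacy constraints, pure or approximate, and each decoder has an
arbitrary error tolerance. Here a coalition's equivocation is conditioned on
its own sources, which makes no difference when the errors vanish. Second,
without differential privacy, the region for the original equivocation is
determined at all error tolerances. Third, the lossy region, with equivocation
measured on the whole source, is determined for non-colluding decoders under
$(\alpha,\delta)$-differential privacy with $\delta>0$. This last
characterization is shown to be false at $\delta=0$. The lossless results yield
two extensions of the G\'acs-K\"orner common information.
\end{abstract}

\section{Introduction}

A database is often distributed to several users, each entitled to a different
field of every record. A hospital, for instance, may send diagnoses to a
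registry, prescriptions to a pharmacy and charges to an insurer. Since the
fields are correlated, a broadcast to all users saves communication. It also
tells each user something about the other fields. The hospital needs to limit
this disclosure for every patient, even if some users pool what they receive.

\bigskip

Tandon, Sankar and Poor \cite{TSP} modeled such a system as a Gray-Wyner
network \cite{GW} with $K$ decoders. They found the tradeoff between the link
rates and the total equivocation when all error probabilities vanish, and
derived from it a $K$-variable form of the G\'acs-K\"orner common information
\cite{GK,AK}. Their theorem leaves two questions. Equivocation is an average
over the block, so an optimal code of length $n$ may publish $o(n)$ records in
full. What does it cost to protect every record, in the sense of differential
privacy \cite{DMNS}? And how does the region change if decoder $k$ may fail
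with probability $\epsilon_k$?

\bigskip

Related work treats parts of these questions. Without privacy, and under a
joint error criterion, the two-user network has a strong converse \cite{GE} and
second-order characterizations \cite{Wat,ZTM,ZY}. Lossy two-user models with an
equivocation constraint are solved in \cite{BZ}. Relations between differential
privacy and rate-distortion theory are studied in \cite{WYZ}. Point-to-point
schemes for compressing a given private mechanism appear in
\cite{FT,Shah,PPR}. The general guarantees of these schemes either lose at
least a factor of two in the pure privacy parameter or do not reach the mutual
information. We know of no earlier rate region for a Gray-Wyner network under
differential privacy, or with equivocation constraints and non-vanishing errors.

\bigskip

In this paper, we answer both questions for finite memoryless sources. With
lossless reconstruction and vanishing error, the entire cost of differential
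privacy is that the auxiliary channel of \cite{TSP} must itself be private, with
the same parameters. Non-vanishing errors are described by a random set of
served decoders that is independent of the source. We treat the two features
together for equivocation conditioned on a coalition's own sources, and the
second alone for the equivocation of \cite{TSP}. For lossy reconstruction by
non-colluding decoders, we prove the corresponding rule under approximate
differential privacy and disprove it under pure differential privacy.

\bigskip

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} gives the
regions and their consequences for common information.
Section~\ref{sec:compare} contains comparisons and examples, and
Section~\ref{sec:conc} lists what remains open. The coding theorems are proved
in the appendix.

\section{System Model}\label{sec:model}

A \emph{record} $X=(X_1,\ldots,X_K)$ has distribution $P$ with finite support
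$\cX$. For $A\subseteq[K]=\{1,\ldots,K\}$, let $X_A=(X_k)_{k\in A}$, with
$X_\emptyset$ constant. The encoder observes $n$ independent records
$X^n=(X(1),\ldots,X(n))$. Logarithms are natural, $h$ is the binary entropy
function, and all rates are nonnegative.

A code consists of a randomized encoder, which maps $x^n\in\cX^n$ to messages
$J_0,\ldots,J_K$ in sets of sizes $M_0,\ldots,M_K$, and decoders
$g_1,\ldots,g_K$. There is no shared randomness. The error probability of
decoder $k$ is $P_{e,k}=\Pr(g_k(J_0,J_k)\ne X_k^n)$. A coalition $A$ observes
$Y_A=(J_0,(J_k)_{k\in A})$; the empty coalition is an eavesdropper on the
common link. We consider two equivocations,
\[
E_A=\frac1nH(X_{A^c}^n|Y_A),\qquad F_A=\frac1nH(X_{A^c}^n|Y_A,X_A^n).
\]

\begin{remark}\label{rem:EF}
The total equivocation of \cite{TSP} is $\sum_kE_{\{k\}}$. We have
$0\le E_A-F_A\le H(X_A^n|Y_A)/n$, so by Fano's inequality the two measures agree
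asymptotically when the errors vanish.
\end{remark}

We express differential privacy through the usual divergence \cite{BO}. For
$\alpha\ge0$, let
\[
G_\alpha(a,a')=(a-e^\alpha a')_+,\qquad
\Div_\alpha(\mu\|\nu)=\sum_yG_\alpha(\mu(y),\nu(y)).
\]
Then $\Div_\alpha(\mu\|\nu)\le\delta$ means that
$\mu(\mathcal E)\le e^\alpha\nu(\mathcal E)+\delta$ for every event
$\mathcal E$. As in \cite{Blow}, the pairs of values to be protected may be
prescribed.

\begin{definition}
A \emph{specification} $\cP$ is a finite list of entries
$(A,x,x',\alpha,\delta)$ with $x,x'\in\cX$, $x_A=x'_A$ and
$\alpha,\delta\in[0,\infty)$. Sequences $x^n,x'^n\in\cX^n$ are \emph{neighbors}
for this entry if they agree outside one position, where they equal $x$ and $x'$
respectively. A code \emph{meets} $\cP$ if, for every entry and all its
neighbors,
\begin{equation}\label{eq:dp}
\Div_\alpha(P_{Y_A|X^n=x^n}\|P_{Y_A|X^n=x'^n})\le\delta .
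\end{equation}
A channel $V$ with input alphabet $\cX$ is \emph{$\cP$-private} if
$\Div_\alpha(V(\cdot|x)\|V(\cdot|x'))\le\delta$ for every entry.
\end{definition}

The case $\delta=0$ is \emph{pure} privacy. We write $\cP_{\alpha,\delta}$ for
the list of all entries with $A\neq\emptyset$ and parameters $(\alpha,\delta)$.
It protects the unintended fields of each record against every nonempty
coalition, even one that knows all the other records.

Fix $\epsilon=(\epsilon_1,\ldots,\epsilon_K)\in[0,1]^K$. The region
$\cR_F(\epsilon,\cP)$ consists of the tuples
$(\{R_k\}_{k=0}^K,\{\Delta_A\}_{A\subseteq[K]})$ for which there is a sequence
of codes, each meeting $\cP$, such that
\[
\limsup_n\frac{\log M_k}{n}\le R_k,\qquad
\limsup_nP_{e,k}\le\epsilon_k,\qquad
\liminf_nF_A\ge\Delta_A .
\]
No slack is allowed in (\ref{eq:dp}). The region $\cR_E(\epsilon,\cP)$ is
defined with $E_A$ in place of $F_A$. A diagonal argument shows that both
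regions are closed.

\section{Main Contributions}\label{sec:main}

\subsection{Rate-Equivocation Regions}

Call a random subset $S$ of $[K]$ \emph{$\epsilon$-admissible} if it is
independent of $X$ and $\Pr(k\notin S)\le\epsilon_k$ for all $k$. Write
$\pi_s=\Pr(S=s)$. Our main result follows; its proof is in the appendix.

\begin{theorem}\label{th:main}
For every $\epsilon\in[0,1]^K$ and every specification $\cP$, a tuple lies in
$\cR_F(\epsilon,\cP)$ if and only if there are an $\epsilon$-admissible $S$ and
a finite random variable $W$ such that $P_{SW|X}$ is $\cP$-private and
\begin{align}
R_0&\ge I(X;W|S=s)&&\text{whenever }\pi_s>0,\\
R_k&\ge H(X_k|W,S=s)&&\text{whenever }\pi_s>0,\ k\in s,\\
\Delta_A&\le H(X|W,S,X_A)&&\text{for all }A\subseteq[K].
\end{align}
It suffices that $W$ take $|\cX|+2^K+|\cP|$ values.
\end{theorem}

Because $S$ is independent of $X$, the channels $V_s=P_{W|X,S=s}$ satisfy
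\begin{equation}\label{eq:split}
\Div_\alpha(P_{SW|X=x}\|P_{SW|X=x'})
=\sum_s\pi_s\Div_\alpha(V_s(\cdot|x)\|V_s(\cdot|x')).
\end{equation}

\begin{corollary}\label{cor}
(a) $\cR_E(0,\cP)=\cR_F(0,\cP)$ is the union, over $\cP$-private channels
$P_{W|X}$, of the tuples with
\[
R_0\ge I(X;W),\qquad R_k\ge H(X_k|W),\qquad \Delta_A\le H(X|W,X_A).
\]
(b) If all entries of $\cP$ have $\delta=0$ and $\sum_k\epsilon_k<1$, the
achievable rate vectors $(R_0,\ldots,R_K)$ are the same as for $\epsilon=0$.
\end{corollary}

\begin{IEEEproof}
In (a), $S=[K]$ almost surely, and Remark~\ref{rem:EF} applies. In (b), the
union bound gives $\pi_{[K]}>0$, and $V_{[K]}$ is $\cP$-private by
(\ref{eq:split}).
\end{IEEEproof}

\begin{remark}
Taking $\cP$ empty in (a) and summing over the coalitions $\{k\}$ gives the
region of \cite[Theorem 1]{TSP}.
\end{remark}

The next theorem concerns the model of \cite{TSP} itself, at all error
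tolerances.

\begin{theorem}\label{th:E}
For every $\epsilon\in[0,1]^K$, a tuple lies in $\cR_E(\epsilon,\emptyset)$ if
and only if there are an $\epsilon$-admissible $S$ and a $W$ with at most
$|\cX|+2^K$ values such that
\begin{align}
R_0&\ge I(X_s;W|S=s)&&\text{whenever }\pi_s>0,\\
R_k&\ge H(X_k|W,S=s)&&\text{whenever }\pi_s>0,\ k\in s,\\
\Delta_A&\le\sum_s\pi_s\big[H(X_s|W,X_{A\cap s},S=s)+H(X_{A^c}|X_s)\big]
&&\text{for all }A\subseteq[K].
\end{align}
Deterministic encoders achieve this region.
\end{theorem}

\subsection{Lossy Reconstruction}

Now let decoder $k$ output a sequence over a finite alphabet $\hat\cX_k$, and
fix $d_k:\cX\times\hat\cX_k\to[0,\infty)$. Replace the error and equivocation
requirements by
\[
\limsup_n\frac1n\sum_i\Ex\, d_k(X(i),\hat X_k(i))\le D_k,\qquad
\liminf_n\frac1nH(X^n|J_0,J_k)\ge\Delta_k .
\]
In this problem we allow entries with $x_A\ne x'_A$, so a decoder's own source
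may be protected too.

\begin{theorem}\label{th:lossy}
Suppose that every entry of $\cP$ has $|A|=1$ and $\delta>0$. A tuple is
achievable if and only if there are finite $W,U_1,\ldots,U_K$ and maps
$\hat x_k$ such that, for each $k\in[K]$, the channel $P_{WU_k|X}$ is private
for the entries with $A=\{k\}$, and
\begin{align*}
R_0&\ge I(X;W),& R_k&\ge I(X;U_k|W),\\
D_k&\ge\Ex\, d_k(X,\hat x_k(W,U_k)),&\Delta_k&\le H(X|W,U_k).
\end{align*}
It suffices that $W$ take $|\cX|+2K+|\cP|+1$ values and each $U_k$ take
$|\cX|+|\cP|+2$ values.
\end{theorem}

Proposition~\ref{prop:gap} below shows that the hypothesis $\delta>0$ cannot be
removed.

\subsection{Common Information}

For nonempty $s\subseteq[K]$, join $x,x'\in\cX$ by an edge if $x_k=x'_k$ for
some $k\in s$. Let $\Gamma_s$ be the connected component containing $X$. It is
a function of each $X_k$, $k\in s$, and $C_s=H(\Gamma_s)$ is the
G\'acs-K\"orner common information of these sources. Put $C_\emptyset=\infty$.

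\begin{definition}
$C^{\rm err}(\epsilon)$ is the largest $R_0\le\min_kH(X_k)$ that is achievable
with the private rates $R_k=H(X_k)-R_0$, error tolerances $\epsilon$ and no
privacy constraint.
\end{definition}

\begin{definition}
$C^{\rm dp}(\alpha)$ is the largest $r$ such that the private rates
$R_k=H(X_k)-r$ are achievable, for some $R_0$, with vanishing error under
$\cP_{\alpha,0}$.
\end{definition}

The common information of \cite{TSP} is $C^{\rm err}(0)$. The next result shows
that it also equals $C^{\rm dp}(0)$.

\begin{theorem}\label{th:ci}
With maxima over $\epsilon$-admissible $S$ and over $\cP_{\alpha,0}$-private
channels respectively,
\begin{align}
C^{\rm err}(\epsilon)&=\min\Big\{\min_kH(X_k),\
\max_S\min_{s:\pi_s>0}C_s\Big\},\label{eq:cerr}\\
C^{\rm dp}(\alpha)&=\max_{P_{W|X}}\min_kI(X_k;W).\label{eq:cdp}
\end{align}
Moreover, $C_{[K]}\le C^{\rm dp}(\alpha)\le C_{[K]}+(|\cX|\alpha)^2/2$.
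\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{th:main} and condition on $S=s\neq\emptyset$ with $\pi_s>0$.
For $k\in s$,
\[
H(X_k)=R_0+R_k\ge I(X;W)+H(X_k|W)=H(X_k)+I(X;W|X_k).
\]
As in \cite{TSP}, this forces $R_0=I(X;W)$ and $I(X;W|X_k)=0$ for all $k\in s$.
Hence $V_s(\cdot|x)$ is constant on components, and $R_0\le C_s$. Conversely, an
erased version of $\Gamma_s$ has $I(X;W)=I(X_k;W)$ for $k\in s$, and this value
can be any number in $[0,C_s]$. This proves (\ref{eq:cerr}).

Corollary~\ref{cor} gives (\ref{eq:cdp}), and $W=\Gamma_{[K]}$ gives the lower
bound. Let $V$ be $\cP_{\alpha,0}$-private and let $x,x'$ lie in one component.
The two rows of $V$ then have the same support, on which
$Z=\log(V(W|x)/V(W|x'))$ satisfies $|Z|\le\ell=|\cX|\alpha$. Under
$V(\cdot|x)$, Hoeffding's lemma gives
$1=\Ex e^{-Z}\le e^{-\Ex Z+\ell^2/2}$. So the relative entropy between the rows
is at most $\ell^2/2$. By convexity, $I(X;W|\Gamma_{[K]})\le\ell^2/2$, and
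therefore $I(X_k;W)\le C_{[K]}+\ell^2/2$.
\end{IEEEproof}

\section{Comparison and Examples}\label{sec:compare}

A natural way to seek a private code is the likelihood encoder \cite{SCP}, also
called minimal random coding. Its normalizing sum depends on the data, and the
general guarantee in \cite{Shah} turns pure privacy $\alpha$ into $2\alpha$. That
paper removes the factor for cap-based local mechanisms, and nearly removes it if
some $\delta>0$ is allowed. The Poisson private representation \cite{PPR}
attains the mutual information up to a logarithmic term. It guarantees pure
privacy slightly above $2\alpha$, or turns $(\alpha,\delta)$ into roughly
$(\alpha,2\delta)$. It also simulates the channel exactly, which we neither need
nor claim. The rejection sampler of \cite{FT} preserves local privacy, but is
not guaranteed to attain the mutual information.

Our encoder caps the likelihoods smoothly and assigns the unused probability to
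an abort symbol. The cap is chosen so that aborting is itself private, on
atypical databases as well as typical ones. The codebook is fixed by a doubly
exponential concentration bound, as in \cite{Cuff}. The converse uses Hamming
neighborhoods of decoding sets, an idea from \cite{AGK}, and conditioning on an
event of positive probability, as in \cite{GE,TW}. Conditioning on correct
decoding could destroy differential privacy, so we condition on a randomized
test of the distance to those sets. That occasional silence can defeat a strong
converse under average privacy measures is known in other models
\cite{GWo,SCG}.

\begin{example}[Equivocation has no strong converse]
Let $X_1,X_2$ be independent fair bits, with $R_0=2\log2$ and $R_1=R_2=0$. In
Theorem~\ref{th:E}, $W$ must determine $X_s$ when $S=s$. The largest total
equivocation is therefore $(\epsilon_1+\epsilon_2)\log2$. At vanishing error it
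is zero.
\end{example}

\begin{example}[Both hypotheses of Corollary~\ref{cor}(b) are needed]
For $K$ independent fair bits and zero private rates, vanishing error requires
$R_0\ge K\log2$. If $\sum_k\epsilon_k\ge1$, an admissible $S$ can always omit
one user, and $R_0=(K-1)\log2$ suffices.

Next let $K=1$, let $X$ be a fair bit, and let $\cP$ have the single entry
$(\emptyset,0,1,0,\delta)$. A channel whose rows are at total variation distance
$v$ has $H(X|W)\ge(1-v)\log2$, since $h(p)\ge2\min(p,1-p)\log2$. Erasure
channels attain equality. By (\ref{eq:split}), the least $R_1$ is
$(1-\delta/(1-\epsilon_1))_+\log2$ for $\epsilon_1<1$. For $0<\delta<1$, every
positive tolerance thus lowers the rate.
\end{example}

\begin{example}[Pairwise common parts]
Let each pair among three users share its own independent fair bit. By
(\ref{eq:cerr}), $C^{\rm err}(t,t,t)$ equals $0$ for $t<1/3$, $\log2$ for
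$1/3\le t<2/3$, and $2\log2$ for $t\ge2/3$.
\end{example}

Wyner's common information \cite{Wyner} concerns codes whose sum rate is $H(X)$.
For the doubly symmetric binary source, we can say exactly how private such
codes can be.

\begin{proposition}
Let $X_1$ be a fair bit and $X_2=X_1\oplus\mathrm{Ber}(p)$ with independent
noise, where $0<p<1/2$. Put $r=p/(1-p)$, and let $\epsilon_1+\epsilon_2<1$. The
sum rate $H(X_1,X_2)$ is achievable under $\cP_{\alpha,0}$ if and only if
\[
e^\alpha\ge t^*=\frac{1+\sqrt{1-r^2}}{r^2}.
\]
\end{proposition}

\begin{IEEEproof}
By Corollary~\ref{cor}, we need a private channel $V$ with $I(X_1;X_2|W)=0$.
Write $v_x=V(w|x)$ and $t=e^\alpha$. Conditional independence means that
$v_{00}v_{11}=r^2v_{01}v_{10}$ for every $w$. For an output that occurs, privacy
makes all four numbers positive. Put $g=\sqrt{v_{01}v_{10}}$. Then
$z=\min(v_{00},v_{11})/g$ lies in $[1/t,r]$, so $t\ge1/r$ and
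\[
v_{00}+v_{11}=g(z+r^2/z)\le g(1/t+r^2t).
\]
Summing over $w$ and using $\sum_wg\le1$ gives $1/t+r^2t\ge2$. Together with
$t\ge1/r$, this yields $t\ge t^*$. Conversely, take $W$ binary with
$V(1|01)=V(1|10)=1/2$ and $V(1|00)=V(0|11)=1/(2t^*)$. The product condition
holds because $2-1/t^*=r^2t^*$, and every constrained ratio is at most $t^*$.
\end{IEEEproof}

A fair bit is successively refinable under Hamming distortion \cite{EC}. We now
show that pure privacy can destroy this property, although any $\delta>0$
restores it.

\begin{proposition}\label{prop:gap}
Let $X_1=X_2$ be one fair bit $X$, with Hamming distortion at both decoders. Let
$\alpha>0$, and let $\cP$ consist of $(\{1\},0,1,\alpha,\delta)$ and
$(\{1\},1,0,\alpha,\delta)$. Fix $D_1=a=1/(1+e^\alpha)$, $D_2=D\in(a,1/2)$ and
$R_2=0$, with no constraint on $R_1$ or on equivocation. For every $\delta\ge0$,
the single-letter conditions of Theorem~\ref{th:lossy} allow $R_0=\log2-h(D)$.
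For $\delta=0$, however, every achievable $R_0$ satisfies
\[
R_0\ge\log2-h(D)+\beta^*\min\{\kappa,\lambda(1-2a)\},
\]
where $\beta^*=\frac{D-a}{1-2a}$, $\lambda=\log\frac{1-D}{D}$ and
$\kappa=\log(1-a+ae^\lambda)-\lambda a$ are all positive.
\end{proposition}

\begin{IEEEproof}
For the first claim, take $U_1=X\oplus\mathrm{Ber}(a)$ and
$W=U_1\oplus\mathrm{Ber}(\beta^*)$ with independent noises, and $U_2$ constant.
Strict convexity of the exponential gives $\kappa>0$.

Now let $\delta=0$ and $Y=(J_0,J_1)$. Since $X^n$ is uniform, privacy implies
that each source bit, given $Y$ and all other bits, takes either value with
probability at least $a$. Let $N(\Lambda)$ count the errors of decoder 1 in a
set $\Lambda$ of positions. If $\Lambda$ is determined by $Y$, successive
conditioning gives, for $\xi>0$,
\begin{align}
\Ex[e^{-\xi N(\Lambda)}|Y]&\le(1-a+ae^{-\xi})^{|\Lambda|}
\le e^{-\xi a|\Lambda|+n\xi^2/8},\label{eq:low}\\
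\Ex[e^{\lambda N(\Lambda)}|Y,(X(i))_{i\notin\Lambda}]
&\ge(1-a+ae^\lambda)^{|\Lambda|}.\label{eq:up}
\end{align}
Let $\Lambda_j$ be the set where $g_1(Y)$ and $g_2(J_0,j)$ differ. The Hamming
distance from $X^n$ to $g_2(J_0,j)$ is
\[
\ell_j=|\Lambda_j|-N(\Lambda_j)+N(\Lambda_j^c).
\]
By (\ref{eq:low}) and Jensen's inequality,
\[
\Ex\max_j\big(a|\Lambda_j|-N(\Lambda_j)\big)
\le\inf_{\xi>0}\Big(\frac{\log M_2}{\xi}+\frac{n\xi}8\Big)=o(n),
\]
and the same holds for the complements. Pass to a subsequence on which
$\Ex|\Lambda_{J_2}|/n\to\beta$. Decoder 1 makes at most $na+o(n)$ errors on
average, so these two bounds force
\[
\Ex N(\Lambda_{J_2})/n\to a\beta,\qquad
\Ex N(\Lambda_{J_2}^c)/n\to a(1-\beta).
\]
The distortion of decoder 2 thus tends to $a+(1-2a)\beta$, whence
$\beta\le\beta^*$.

Put $r=a+(1-a)e^{-\lambda}$. Summing over all $M_0M_2$ outputs of decoder 2 and
then applying (\ref{eq:up}), we get
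\[
M_0M_2\Big(\frac{1+e^{-\lambda}}2\Big)^n
\ge\Ex\sum_je^{-\lambda\ell_j}
\ge\Ex\sum_jr^{|\Lambda_j|}e^{-\lambda N(\Lambda_j^c)}.
\]
Keep only the term $j=J_2$ and apply Jensen's inequality. This gives
\begin{align*}
R_0&\ge\beta\log r-\lambda a(1-\beta)-\log\frac{1+e^{-\lambda}}2\\
&=\log2-h(D)+\kappa\beta+\lambda(1-2a)(\beta^*-\beta).
\end{align*}
The claim follows since $0\le\beta\le\beta^*$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

The lossless rate-equivocation region of \cite{TSP} extends in single-letter
form to per-record differential privacy, to coalitions, and to arbitrary error
tolerances. Three cases are not settled here. The first is
$\cR_E(\epsilon,\cP)$ when both $\epsilon\ne0$ and $\cP\neq\emptyset$, for which
Theorem~\ref{th:main} gives the exact set of rates but only an inner bound on
the equivocations. The second is lossy reconstruction with colluding decoders.
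The third is lossy reconstruction under pure privacy, where
Proposition~\ref{prop:gap} shows that a different formula is needed.

\section{Appendix: Proofs of Theorems \ref{th:main}--\ref{th:lossy}}

\subsection{Preliminaries}

The divergence $\Div_\alpha(\mu\|\nu)$ is the maximum of
$\Ex_\mu f-e^\alpha\Ex_\nu f$ over functions $0\le f\le1$. It is therefore
jointly convex. Moreover, if corresponding rows of two channels $Q,Q'$ are within
total variation distance $\zeta$, then
\begin{equation}\label{eq:post}
\Div_\alpha(\mu Q\|\nu Q')\le\Div_\alpha(\mu\|\nu)+\zeta ,
\end{equation}
because $\Ex_\mu Qf\le\Ex_\mu Q'f+\zeta$ and $0\le Q'f\le1$.

\begin{lemma}\label{lem:card}
Let $(X,S,W)$ be finite, with $X\sim P$ and $S$ not necessarily independent of
$X$. One can reduce $W$ to $|\cX|+2^K+|\cP|$ values while preserving the law of
$(X,S)$, all entropies $H(X_B|W,S=s)$, and the divergences of $P_{SW|X}$ for all
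entries of $\cP$.
\end{lemma}

\begin{IEEEproof}
Let $\mu_{sw}$ be the law of $X$ given $(S,W)=(s,w)$. By Bayes' rule, the
divergence for an entry is
\begin{equation}\label{eq:posterior}
\sum_{s,w}P_{SW}(s,w)\,
G_\alpha\Big(\frac{\mu_{sw}(x)}{P(x)},\frac{\mu_{sw}(x')}{P(x')}\Big).
\end{equation}
For each $s$ we must therefore preserve the averages over $w$ of
$(|\cX|-1)+(2^K-1)+|\cP|$ functions of $\mu_{sw}$. Apply Carath\'eodory's
theorem.
\end{IEEEproof}

\subsection{Converses for Theorems \ref{th:main} and \ref{th:E}}

Fix a sequence of codes achieving the tuple. Write $H_s$ for entropy conditioned
on $S=s$.

\emph{The served set:} For Theorem~\ref{th:E}, let $S$ be the set of decoders
that are correct, and put $\bar s=s$.

For Theorem~\ref{th:main}, put $\bar s=[K]$ and $m=\lceil\sqrt n\rceil$. Let
$\ell_k$ be the Hamming distance from $X_k^n$ to the set
$\{g_k(J_0,j):j\text{ a value of }J_k\}$. Given $(X^n,J_0)$, include each $k$ in
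$S$ independently with probability $(1-\ell_k/m)_+$. For fixed $J_0$, changing
one record changes the law of $S$ by at most $K/m$ in total variation. Since
$J_0$ is a function of every $Y_A$, (\ref{eq:post}) gives, for all neighbors of
any entry,
\begin{equation}\label{eq:flag}
\Div_\alpha(P_{J_0S|X^n=x^n}\|P_{J_0S|X^n=x'^n})\le\delta+K/m .
\end{equation}
A Hamming ball of radius $m$ has at most $(n|\cX|)^m=e^{o(n)}$ points. Hence, in
both constructions,
\begin{equation}\label{eq:list}
\Pr(k\notin S)\le P_{e,k},\qquad
H_s(X_k^n|J_0)\le\log M_k+o(n)\quad(k\in s).
\end{equation}

\emph{The auxiliary variable:} Let $T$ be uniform on $\{1,\ldots,n\}$ and
independent of everything else. Set
\[
X=X(T),\qquad W=(T,J_0,X_{\bar S}^{T-1}).
\]
Then $X\sim P$. Independence of the records gives
$I(X;S)\le\frac1n\sum_iI(X(i);S)\le H(S)/n\to0$.

For Theorem~\ref{th:main}, note that $T$ and the records other than $X(T)$ are
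independent of $X(T)$. Once they are fixed, $(S,W)$ is a function of $(J_0,S)$.
By (\ref{eq:flag}), (\ref{eq:post}) and joint convexity, the divergence of
$P_{SW|X}$ for each entry is at most $\delta+K/m$.

Apply Lemma~\ref{lem:card}, and pass to a subsequence along which the reduced
law of $(X,S,W)$ converges. In the limit, $S$ is $\epsilon$-admissible and
$P_{SW|X}$ is $\cP$-private. The single-letter entropies below are preserved by
the reduction, and they converge for every $s$ of positive limiting probability.

\emph{Rates:} Fix such an $s$. For any $B\subseteq[K]$,
\[
\Ex[-\log P_{X_B}^n(X_B^n)\,|\,S=s]
=H_s(X_B^n)+D(P_{X_B^n|S=s}\|P_{X_B}^n).
\]
The relative entropy lies between $0$ and $-\log\Pr(S=s)=O(1)$. The left side is
$nH(X_B)+O(\sqrt n)$ by the Cauchy-Schwarz inequality, since the unconditional
variance of the log-likelihood is $O(n)$. Thus
\begin{equation}\label{eq:ent}
H_s(X_B^n)=nH(X_B)+o(n).
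\end{equation}
For $B\subseteq\bar s$, the chain rule gives
\begin{equation}\label{eq:chain}
nH_s(X_B|W)=\sum_iH_s(X_B(i)|J_0,X_{\bar s}^{i-1})\le H_s(X_B^n|J_0),
\end{equation}
with equality when $B=\bar s$. Consequently,
\[
\log M_0\ge H_s(X_{\bar s}^n)-H_s(X_{\bar s}^n|J_0)
=nH(X_{\bar s})-nH_s(X_{\bar s}|W)+o(n).
\]
By (\ref{eq:list}) and (\ref{eq:chain}), also
$\log M_k\ge nH_s(X_k|W)-o(n)$ for $k\in s$. In the limit these are the rate
bounds of both theorems.

\emph{Equivocation:} Subtracting (\ref{eq:chain}) from its equality case yields
\begin{equation}\label{eq:cond}
H_s(X_{\bar s}^n|J_0,X_B^n)\le nH_s(X_{\bar s}|W,X_B),\qquad B\subseteq\bar s .
\end{equation}
Conditioning on $S$ lowers an entropy by at most $K\log2$, and the values $s$ of
vanishing probability contribute $o(n)$. For Theorem~\ref{th:main}, use
$nF_A\le H(X^n|J_0,X_A^n)$ and (\ref{eq:cond}) with $B=A$. For
Theorem~\ref{th:E}, the view $Y_A$ determines $X_{A\cap s}^n$ on the event
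$S=s$, so
\[
H_s(X_{A^c}^n|Y_A)\le H_s(X_s^n|J_0,X_{A\cap s}^n)+H_s(X_{A^c}^n|X_s^n).
\]
Bound the first term by (\ref{eq:cond}). The second equals
$nH(X_{A^c}|X_s)+o(n)$, by (\ref{eq:ent}) for $A^c\cup s$ and for $s$. Averaging
over $s$ completes both converses.

\subsection{A Private Common Message}

For $\tau\ge1$, $\gamma>0$ and $L\ge0$, define
\[
\psi(L)=\big(1+(L/\tau)^\gamma\big)^{-1/\gamma},\qquad \phi(L)=L\psi(L).
\]
The function $\psi$ is decreasing. The function $\phi$ is increasing and at most
$\min(L,\tau)$, since it equals $(L^{-\gamma}+\tau^{-\gamma})^{-1/\gamma}$ for
$L>0$. We have
\begin{equation}\label{eq:cap}
G_\alpha(\phi(L),\phi(L'))\le G_\alpha(L,L').
\end{equation}
Indeed, the left side vanishes if $L\le L'$. Otherwise $\psi(L')\ge\psi(L)$, so
$\phi(L)-e^\alpha\phi(L')\le\psi(L)(L-e^\alpha L')$. Next,
$z\mapsto1-(1+z)^{-1/\gamma}$ is increasing, concave and zero at $0$. Therefore,
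for $c\ge0$,
\begin{equation}\label{eq:slow}
1-\psi(L)\le e^{\gamma c}(1-\psi(L'))\ \text{ if }L\le e^cL',\qquad
1-\psi(L)\le\frac{(L/\tau)^\gamma}{\gamma}.
\end{equation}

Fix $\eta>0$, and put $\rho=e^{-n\eta}$, $\sigma=\sqrt\rho$ and
$M=\lceil\tau e^{3n\eta}\rceil$.

\begin{lemma}\label{lem:sample}
Let $q$ be a distribution on a finite set. Consider fewer than
$\frac12\exp(e^{n\eta}/3)$ functions $f$ with values in $[0,\tau]$ and
$\Ex_qf\le1$. There are points $\omega_1,\ldots,\omega_M$ such that
$|\frac1M\sum_jf(\omega_j)-\Ex_qf|\le\rho$ for all of them.
\end{lemma}

\begin{IEEEproof}
Draw the points independently from $q$. Each $f$ has variance at most $\tau$. By
Bernstein's inequality, it fails with probability at most
$2\exp(-M\rho^2/(3\tau))\le2\exp(-e^{n\eta}/3)$. Take a union bound.
\end{IEEEproof}

Suppose that $L\ge0$, $\Ex_qL=1$, and $\phi(L)$ is among these functions. The
\emph{capped selection rule} outputs $j\in\{1,\ldots,M\}$ with probability
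$(1-\sigma)\phi(L(\omega_j))/M$, and outputs the abort symbol $0$ otherwise. Put
$b=1-\Ex_q\phi(L)$ and $\tilde b=\sigma+(1-\sigma)b$. The abort probability
$Q(0)$ is within $\rho=\sigma^2\le\sigma\tilde b$ of $\tilde b$. So the rule is
well defined, and
\begin{equation}\label{eq:abort}
(1-\sigma)\tilde b\le Q(0)\le(1+\sigma)\tilde b,\qquad |Q(0)-b|\le2\sigma .
\end{equation}

\begin{lemma}\label{lem:code}
Let $V=P_{W|X}$ be a finite $\cP$-private channel, and let $\eta>0$. For all
large $n$, there are a randomized common encoder and lists $\cL_B(j_0)$ of
$X_B^n$-sequences, $B\subseteq[K]$, such that:
\begin{itemize}
\item[(a)] $J_0$, in place of $Y_A$, satisfies (\ref{eq:dp}) for every entry;
\item[(b)] $\log M_0\le n(I(X;W)+5\eta)$ and
$\log|\cL_B(j_0)|\le n(H(X_B|W)+2\eta)$;
\item[(c)] $\Pr(X_B^n\notin\cL_B(J_0))\to0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
First replace $W$ by a version erased independently with probability $\theta>0$,
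so small that each $H(X_B|W)$ grows by at most $\eta$. This does not increase
$I(X;W)$, and it multiplies every divergence by $1-\theta$. Keep the notation
$V,W$, and let $q=P_W$ on its support.

Let $c$ be the maximum minus the minimum of $\log(V(w|x)/q(w))$ over the pairs
with $V(w|x)>0$. Choose $\gamma>0$ such that $\gamma c<\alpha$ for all entries
with $\alpha>0$, and $e^{\gamma c}-1<\theta\delta$ for all entries with
$\delta>0$. Put
\[
L(x^n,w^n)=\frac{V^n(w^n|x^n)}{q^n(w^n)},\qquad\tau=e^{n(I(X;W)+\eta)},
\]
\[
\cL_B(w^n)=\{x_B^n:P^n_{X_B|W}(x_B^n|w^n)\ge e^{-n(H(X_B|W)+\eta)}\}.
\]
A prime denotes evaluation at a neighbor $x'^n$ of $x^n$.

\emph{Codebook generation:} Apply Lemma~\ref{lem:sample} to $q^n$ and the
following functions of $w^n$, for all $x^n$, $B$, entries and neighbors:
\[
\phi(L),\qquad\phi(L)\mathbf 1\{x_B^n\notin\cL_B(w^n)\},\qquad
G_\alpha(\phi(L),\phi(L')).
\]
There are $e^{O(n)}$ of them, and each lies between $0$ and $\phi(L)$.

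\emph{Encoding:} Draw $J_0$ by the capped selection rule for $L(x^n,\cdot)$. Give
index $j\ge1$ the lists of its codeword, and index $0$ arbitrary singleton
lists. Since $M_0=M+1$, (b) holds.

\emph{Privacy:} We have $b(x^n)=\Ex[1-\psi(L(x^n,W^n))]$ with
$W^n\sim V^n(\cdot|x^n)$. For neighbors, couple the two channel outputs so that
they agree outside the changed position. The two likelihood ratios are then
within a factor $e^c$, so $b\le e^{\gamma c}b'$ by (\ref{eq:slow}). By
(\ref{eq:abort}),
\begin{equation}\label{eq:ratio}
Q(0|x^n)\le\lambda_nQ(0|x'^n),\qquad
\lambda_n=e^{\gamma c}\frac{1+\sigma}{1-\sigma}\to e^{\gamma c}.
\end{equation}
There are three kinds of entries.
\begin{itemize}
\item If $\alpha=\delta=0$, then $L=L'$ and the two laws of $J_0$ coincide.
\item If $\alpha>0$ and $\delta=0$, then $L\le e^\alpha L'$ everywhere. By
(\ref{eq:cap}), no index $j\ge1$ contributes to the divergence. By
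(\ref{eq:ratio}), neither does index $0$ when $n$ is large.
\item If $\delta>0$, the codebook property and (\ref{eq:cap}) bound the
contribution of the indices $j\ge1$ by
\[
\Ex_{q^n}G_\alpha(L,L')+\rho
=\Div_\alpha(V(\cdot|x)\|V(\cdot|x'))+\rho\le(1-\theta)\delta+\rho .
\]
Index $0$ contributes at most $\lambda_n-1$. The total is at most $\delta$ when
$n$ is large.
\end{itemize}
These bounds are uniform over neighbors, which proves (a).

\emph{List errors:} Let $(X^n,W^n)$ be i.i.d.\ according to $P(x)V(w|x)$. By
(\ref{eq:abort}), (\ref{eq:slow}) and the codebook property, the probability in
(c) is at most
\[
2\sigma+\Pr(L>\tau e^{-n\eta/2})+\gamma^{-1}e^{-\gamma n\eta/2}
+\Pr(X_B^n\notin\cL_B(W^n))+\rho .
\]
This tends to zero by the law of large numbers.
\end{IEEEproof}

Properties (b) and (c) alone imply
$H(X_B^n|J_0)\le n(H(X_B|W)+2\eta)+o(n)$. Hence
\begin{equation}\label{eq:equiv}
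H(X^n|J_0,X_B^n)\ge nH(X)-\log M_0-H(X_B^n|J_0)
\ge n\big(H(X|W,X_B)-7\eta\big)-o(n).
\end{equation}

\subsection{Achievability for Theorems \ref{th:main} and \ref{th:E}}

\emph{Encoding and decoding:} For Theorem~\ref{th:main}, the encoder draws $S$
independently of $X^n$ and includes it in the common message. Given $S=s$, it
uses Lemma~\ref{lem:code} for $V_s$, with the $\delta$ of each entry replaced by
$\delta_s=\Div_\alpha(V_s(\cdot|x)\|V_s(\cdot|x'))$. For $k\in s$, the message
$J_k$ is the position of $X_k^n$ in its list, or a dummy value if it is absent.
For $k\notin s$, $J_k$ is constant. Each served decoder outputs the indicated
list element. The rates exceed the stated bounds by at most $5\eta+o(1)$, and
$P_{e,k}\le\Pr(k\notin S)+o(1)$.

\emph{Privacy:} The view $Y_A$ is a function of $(J_0,X_A^n)$. Neighbors for $A$
have the same $x_A^n$, so for both of them $Y_A$ is the same function of $J_0$.
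Its divergence is at most $\sum_s\pi_s\delta_s$, which is at most $\delta$ by
(\ref{eq:split}).

\emph{Equivocation:} For the same reason, $nF_A=H(X^n|J_0,X_A^n)$. Average
(\ref{eq:equiv}) over $s$, and let $\eta\to0$. This proves
Theorem~\ref{th:main}.

For Theorem~\ref{th:E}, use the same scheme, but apply Lemma~\ref{lem:code} to
the source $X_s$, the channel $P_{W|X_s,S=s}$ and the empty specification. Given
$S=s$, the common encoder sees only $X_s^n$, and $Y_A$ is a function of
$(J_0,X_{A\cap s}^n)$. Thus
\[
H_s(X_{A^c}^n|Y_A)\ge H_s(X_{A^c}^n|J_0,X_{A\cap s}^n)
=H_s(X_s^n|J_0,X_{A\cap s}^n)+nH(X_{A^c}|X_s).
\]
Now (\ref{eq:equiv}), applied to $X_s$, gives the stated equivocation.

It remains to make this last encoder deterministic. For each $s$, fix its
randomness at a value that does not increase
$\sum_{B\subseteq s}\Pr(X_B^n\notin\cL_B(J_0))$. This preserves (b), (c) and
(\ref{eq:equiv}). To generate $S$, use the first $\lceil\sqrt n\rceil$ records,
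send them uncoded on the common link, and apply the code to the rest. Unless
$|\cX|=1$, a trivial case, the largest atom of their law tends to zero. Some
function of them, with values in the support of $\pi$, therefore has a law
tending to $\pi$. The bounds on rates, errors and equivocations change by $o(1)$.

\subsection{Proof of Theorem \ref{th:lossy}}

\emph{Converse:} With $T$ as before, put $X=X(T)$, $W=(T,J_0,X^{T-1})$ and
$U_k=J_k$. The chain rule gives
\[
nI(X;W)=I(X^n;J_0)\le\log M_0,\qquad
nI(X;U_k|W)=I(X^n;J_k|J_0)\le\log M_k,
\]
and $nH(X|W,U_k)=H(X^n|J_0,J_k)$. The reconstruction at position $T$ is a
function of $(W,U_k)$. Fixing $T$ and the other records and then averaging shows,
as before, that $P_{WU_k|X}$ satisfies the entries of decoder $k$.

Only the marginals of $(X,W,U_k)$ matter, and the divergences are averages of
functions of the posterior, as in (\ref{eq:posterior}). For each $w$ and $k$,
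apply Carath\'eodory's theorem to $U_k$. Preserve the averages of the posterior
of $X$, of its entropy, of its least expected distortion and of the divergence
terms. This needs at most $|\cX|+|\cP|+2$ values. Join the reduced $U_k$
independently given $(X,W)$. Then reduce $W$, preserving $P$, $H(X|W)$, the $K$
entropies $H(X|W,U_k)$, the $K$ distortions and the divergences. This needs at
most $|\cX|+2K+|\cP|+1$ values. A convergent subsequence completes the converse.

\emph{Parameters:} Scale the distortions so that $d_k\le1$. Erase
$(W,U_1,\ldots,U_K)$ jointly with a small probability $\theta>0$. Each divergence
is then at most $(1-\theta)\delta$. Define
\[
L_0=\prod_i\frac{p(w(i)|x(i))}{p(w(i))},\qquad
L_k=\prod_i\frac{p(u_k(i)|x(i),w(i))}{p(u_k(i)|w(i))},
\]
with $L_k=1$ when $L_0=0$. Let $c$ bound the range of the logarithm of each
single-letter ratio over arguments of positive probability. Choose $\gamma>0$
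with $2(e^{\gamma c}-1)<\theta\delta$ for all entries. This is where $\delta>0$
is used.

Let $\phi_0,\psi_0$ be the values of $\phi,\psi$ at $L_0$, with cap
$e^{n(I(X;W)+\eta)}$. Let $\phi_k,\psi_k$ be their values at $L_k$, with cap
$e^{n(I(X;U_k|W)+\eta)}$. Write $\Ex_w$ and $\Ex_u$ for averages under
$\prod_ip(w(i))$ and $\prod_ip(u_k(i)|w(i))$. Put $b_0=1-\Ex_w\phi_0$ and
$b_k=1-\Ex_u\phi_k$. Let $\bar d_k$ be the per-letter distortion when $\hat x_k$
is applied to $(w^n,u_k^n)$.

\emph{Codebook generation:} For each $k$ and each $w^n$, use
Lemma~\ref{lem:sample} to choose a codebook of sequences $u_k^n$ for the
functions
\[
\phi_k,\qquad\phi_k\bar d_k,\qquad
G_\alpha(\phi_0\phi_k,\phi_0'\phi_k')/\phi_0,
\]
where $0/0=0$. Choose a common codebook of sequences $w^n$ for the functions
\[
\phi_0,\quad\phi_0b_k,\quad\phi_0\Ex_u[\phi_k\bar d_k],\quad
\Ex_uG_\alpha(\phi_0\phi_k,\phi_0'\phi_k'),\quad
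G_\alpha(\phi_0b_k,\phi_0'b_k').
\]
The families range over all $x^n$, entries and neighbors, and the second also
over $k$. They have $e^{O(n)}$ members, lying in $[0,\phi_k]$ and $[0,\phi_0]$
respectively. Call the codebook sizes $N_k$ and $N_0$.

\emph{Encoding and decoding:} Draw $J_0$ by the capped selection rule for $L_0$.
If $J_0=0$, set every $J_k=0$. Otherwise draw $J_k$ by the rule for $L_k$, from
the codebook attached to the chosen $w^n$. If $J_k\ne0$, decoder $k$ applies
$\hat x_k$ to its two codewords; otherwise it outputs a fixed sequence.

\emph{Privacy:} By (\ref{eq:abort}), for $j,l\ge1$ the views $(j,l)$, $(j,0)$ and
$(0,0)$ of decoder $k$ have probabilities
\[
\frac{(1-\sigma)^2\phi_0\phi_k}{N_0N_k},\qquad
\frac{(1-\sigma)\phi_0\,(b_k+O(\sigma))}{N_0},\qquad b_0+O(\sigma).
\]
The function $G_\alpha$ is positively homogeneous and Lipschitz. Average first
over the private codebook and then over the common one, on which $\phi_0$ has
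average at most $1+\rho$. Uniformly over neighbors, the divergence of the view is
at most $\Div^*+O(\sigma)$, where
\[
\Div^*=\Ex_w\Ex_uG_\alpha(\phi_0\phi_k,\phi_0'\phi_k')
+\Ex_wG_\alpha(\phi_0b_k,\phi_0'b_k')+G_\alpha(b_0,b_0').
\]
This is exactly the divergence of the following mechanism. Pass $x^n$ through the
memoryless channel to obtain $(W^n,U_k^n)$. Then release $0$, $(W^n,0)$ or
$(W^n,U_k^n)$, with probabilities $1-\psi_0$, $\psi_0(1-\psi_k)$ and
$\psi_0\psi_k$.

For a channel output possible under both neighbors, (\ref{eq:slow}) bounds
$|\psi_0-\psi_0'|$ and $|\psi_k-\psi_k'|$ by $e^{\gamma c}-1$. For an output
impossible under one neighbor, we may define its release rule to equal that of
the other. Hence (\ref{eq:post}) gives
\[
\Div^*\le(1-\theta)\delta+2(e^{\gamma c}-1)<\delta ,
\]
and the code meets $\cP$ for all large $n$.

\emph{Distortion, rates and equivocation:} By the codebook properties,
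$\Pr(J_k=0)\le\Ex[1-\psi_0\psi_k]+O(\sigma)$, where the expectation is under the
i.i.d.\ law of $(X,W,U_k)$. This tends to zero by (\ref{eq:slow}) and the law of
large numbers. Given $x^n$, the event $J_k\neq0$ contributes at most
$\Ex_w\Ex_u[\phi_0\phi_k\bar d_k]+3\rho$ to the expected distortion. Since
$\phi_0\phi_k\le L_0L_k$, the overall distortion is at most
$\Ex\,d_k(X,\hat x_k(W,U_k))+o(1)$. The rates are $I(X;W)+4\eta+o(1)$ and
$I(X;U_k|W)+4\eta+o(1)$. Finally,
\[
H(X^n|J_0,J_k)\ge nH(X)-\log(M_0M_k)
= n\big(H(X|W,U_k)-8\eta\big)-o(n).
\]
Letting $\eta,\theta\to0$ completes the proof.

\end{document}
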